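\documentclass{article}
\usepackage[a4paper, total={7in, 9in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{property}{Property}

\title{\textbf{A short proof of the Hankel function bounds for generalised inverse Gaussian processes and the Jaeger integral}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Godsill and K{\i}ndap simulate the generalised inverse Gaussian (GIG) L\'evy process, and estimate the Jaeger integral, by means of piecewise power-law bounds on $z|H_\nu(z)|^2$, where $H_\nu$ is the Hankel function. Their proof relies on two separate monotonicity theorems, one derived from Nicholson's integral and the other due to Freitas. We give a short proof which uses neither. Two integrations by parts show that $\frac{\pi}{2}z|H_\nu(z)|^2$ is the mean of $(1+W/z^2)^{\nu-1/2}$, where $W$ is a product of two independent gamma variables. The bounds then reduce to elementary inequalities for $1+W/z^2$, and all orders $\nu>0$ are treated together. The only facts assumed about Bessel functions are their differential equation and their leading behaviour at infinity.

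\textbf{Keywords:} generalised inverse Gaussian process, Hankel function, Jaeger integral, gamma distribution, thinning
\end{abstract}

\section{Introduction}

The generalised inverse Gaussian (GIG) laws are infinitely divisible \cite{BNH}, and the associated subordinators include the gamma and inverse Gaussian processes. Their L\'evy density contains the Jaeger integral \cite{EH}, which also occurs in diffusive transport \cite{Freitas}. Its integrand has in the denominator the function
\[
z|H_\nu(z)|^2=z\left(J_\nu(z)^2+Y_\nu(z)^2\right),\qquad z>0,
\]
where $H_\nu=J_\nu+iY_\nu$, and $J_\nu$, $Y_\nu$ are the Bessel functions of the first and second kinds. Godsill and K{\i}ndap \cite{GK} showed how to simulate the process without evaluating this integral, by thinning a bivariate point process. Their main theorem (\cite{GK}, Theorem 2) places $z|H_\nu(z)|^2$ between two piecewise powers of $z$, and it supplies their thinning envelopes, acceptance rates and integral estimates.

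The proof in \cite{GK} is brief because it quotes two substantial results. The first is the monotonicity of $z|H_\nu(z)|^2$. Watson (\cite{Watson}, Sections 13.73--13.74) obtains this by establishing Nicholson's formula
\[
|H_\nu(z)|^2=\frac{8}{\pi^2}\int_0^\infty K_0(2z\sinh t)\cosh(2\nu t)\,dt
\]
and then differentiating, integrating by parts and determining the sign of the resulting integrand. Wilkins \cite{Wilkins} gave a more elementary proof of the formula, and Hartman \cite{Hartman} studied the monotonicity within a general theory of second order equations. The second result, which \cite{GK} takes from Freitas \cite{Freitas}, is the monotonicity of $z^{2\nu}|H_\nu(z)|^2$ in the opposite direction, together with its limit at zero.

The contribution of this paper is a complete proof in which these results are replaced by the single formula
\begin{equation}
\frac{\pi z}{2}|H_\nu(z)|^2=E\left[\left(1+\frac{W}{z^2}\right)^{\nu-1/2}\right], \label{rep}
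\end{equation}
where $W$ is a positive random variable whose law does not depend on $z$. Here the dependence on $z$ is elementary, so the bounds can be checked before the expectation is taken. We prove (\ref{rep}) from Bessel's equation, using real variables only.

The ingredients have clear precedents. We identify an integral with $J_\nu^2+Y_\nu^2$ through the third order equation for products of Bessel functions, which is the method used by Wilkins \cite{Wilkins} for Nicholson's integral. The integration by parts is the Stein identity of the gamma law, whose iteration for products of gamma variables appears in Gaunt \cite{Gaunt}. Formula (\ref{rep}) is itself close to classical results. Its formal binomial expansion is the asymptotic series in \cite{Watson}, Section 13.75, and it can be recognised as a boundary case of Macdonald's product formula (\cite{Watson}, Section 13.71) with a Laplace-type integral substituted for $K_\nu$. In a related direction, Volkmer \cite{Volkmer} obtains monotonicity properties of the modulus of Whittaker functions from a product formula of Erd\'elyi. We therefore make no claim of priority for (\ref{rep}) as an integral identity. What we offer is its direct verification and the resulting proof of the bounds.

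Section 2 proves two elementary preliminaries. Section 3 establishes (\ref{rep}) and deduces both theorems of \cite{GK}, followed by the estimates for the Jaeger integral. Section 4 compares the argument with the earlier one.

\section{Bessel products and gamma variables}

Throughout, $z>0$, $\nu\geq0$ and $D=z\,d/dz$. We assume two facts about Bessel functions (\cite{DLMF}, 10.2.1 and 10.7.8). Both $J_\nu$ and $Y_\nu$ solve
\begin{equation}
D^2y=(\nu^2-z^2)y, \label{bessel}
\end{equation}
and, as $z\to\infty$, with $\omega=z-\nu\pi/2-\pi/4$,
\begin{equation}
\sqrt{\pi z/2}\,J_\nu(z)=\cos\omega+o(1),\qquad \sqrt{\pi z/2}\,Y_\nu(z)=\sin\omega+o(1). \label{asymp}
\end{equation}

\subsection{Products of Bessel functions}

The following characterisation is classical (compare \cite{Watson}, p.~146, and \cite{Wilkins}). We include its proof.

\begin{property}
\label{prop_ode}
If $F$ solves
\begin{equation}
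(D-1)(D-1-2\nu)(D-1+2\nu)F+4z^2DF=0 \label{third}
\end{equation}
on $(0,\infty)$ and $F(z)\to1$ as $z\to\infty$, then $F(z)=\frac{\pi z}{2}|H_\nu(z)|^2$.
\end{property}

\begin{proof}
Let $q=\nu^2-z^2$ and let $m=y_1y_2$ be a product of solutions of (\ref{bessel}). Then $D^2m=2qm+2(Dy_1)(Dy_2)$ and $D[(Dy_1)(Dy_2)]=qDm$, so that
\[
D^3m=4qDm-4z^2m,\qquad\text{that is,}\qquad D(D^2-4\nu^2)m+4z^2(D+1)m=0.
\]
Since $(D-1)(zm)=zDm$, the function $zm$ solves (\ref{third}). By (\ref{asymp}), the solution
\[
\frac{\pi z}{2}\left(c_1J_\nu^2+c_2J_\nu Y_\nu+c_3Y_\nu^2\right)=c_1\cos^2\omega+c_2\cos\omega\sin\omega+c_3\sin^2\omega+o(1)
\]
has a limit $L$ at infinity only if $c_1=c_3=L$ and $c_2=0$. The case $L=0$ shows that the three products are independent, so that every solution of the third order equation (\ref{third}) has this form. The case $L=1$ is the assertion.
\end{proof}

\subsection{Gamma variables}

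Write $\mathrm{Ga}(k,1)$ for the law with density $x^{k-1}e^{-x}/\Gamma(k)$ on $(0,\infty)$, where $k>0$. Its moment of order $p>-k$ is $\Gamma(k+p)/\Gamma(k)$.

\begin{property}
\label{prop_gamma}
Let $G\sim\mathrm{Ga}(k,1)$, and let $\phi\in C^1(0,\infty)$ satisfy $|\phi(x)|+|x\phi'(x)|\leq C(1+x)^p$ for some constants $C,p$. Then
\[
E[G\phi(G)]=E[k\phi(G)+G\phi'(G)].
\]
\end{property}

\begin{proof}
The function $x^ke^{-x}\phi(x)$ vanishes at $0$ and at $\infty$, so its derivative integrates to zero.
\end{proof}

\section{Bounds for the generalised inverse Gaussian L\'evy density}

For GIG parameters $\lambda\in\mathbb{R}$, $\delta>0$ and $\gamma\geq0$, the bivariate intensity of \cite{GK} and its marginal are
\begin{equation}
Q_{GIG}(x,z)=\frac{2e^{-x\gamma^2/2}}{\pi^2x}\,\frac{e^{-z^2x/(2\delta^2)}}{z|H_{|\lambda|}(z)|^2},\qquad Q_{GIG}(x)=\int_0^\infty Q_{GIG}(x,z)\,dz,\qquad x>0. \label{Q}
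\end{equation}
The GIG L\'evy density is the sum of $Q_{GIG}(x)$ and the gamma term $\max(0,\lambda)e^{-x\gamma^2/2}/x$. All of our bounds come from the following representation of the denominator in (\ref{Q}).

\begin{theorem}
\label{thm_rep}
Let $\nu\geq0$ and $a=\nu-1/2$. Let $W=G_1G_2$, where $G_1\sim\mathrm{Ga}(1/2,1)$ and $G_2\sim\mathrm{Ga}(\nu+1/2,1)$ are independent. Then, for every $z>0$,
\[
\frac{\pi z}{2}|H_\nu(z)|^2=F(z),\qquad\text{where}\quad F(z)=E\left[(1+W/z^2)^a\right].
\]
\end{theorem}

\begin{proof}
Put $h=(1+W/z^2)^a$ and $r=W/(z^2+W)\in(0,1)$. Then $Dh=-2arh$ and $Dr=-2r(1-r)$, so each $D^jh$ is $h$ times a polynomial in $r$, and
\[
|D^jh|\leq C_j(1+W/z^2)^{|a|}.
\]
Since $W$ has all positive moments, this bound justifies the differentiations under the expectation and the uses of Property \ref{prop_gamma} below. By dominated convergence it also gives $F(z)\to1$ as $z\to\infty$.

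Let $g=(D+2a)h=2a(1-r)h$. Since $W(1-r)=z^2r$, we have
\begin{equation}
z^2Dh=-G_1G_2\,g. \label{first}
\end{equation}
The functions $D^jh$ depend on $(z,G_1,G_2)$ only through $G_1G_2/z^2$, so both $G_1\,\partial/\partial G_1$ and $G_2\,\partial/\partial G_2$ act on them as $-D/2$. Applying Property \ref{prop_gamma} to $G_2$ with $G_1$ fixed, and then to $G_1$ with $G_2$ fixed, gives
\[
E[G_1G_2\,g]=E\left[G_1\,\frac{2\nu+1-D}{2}\,g\right]=E\left[\frac{1-D}{2}\,\frac{2\nu+1-D}{2}\,g\right].
\]
As $E[g]=(D-1+2\nu)F$, the expectation of (\ref{first}) therefore reads
\[
4z^2DF=-(D-1)(D-1-2\nu)(D-1+2\nu)F.
\]
This is (\ref{third}), and Property \ref{prop_ode} completes the proof.
\end{proof}

\begin{remark}
For half-integer $\nu$ the expectation is a finite sum. The orders $\nu=1/2$, $3/2$, $5/2$ give the familiar values $F=1$, $F=1+z^{-2}$ and $F=1+3z^{-2}+9z^{-4}$.
\end{remark}

The simpler of the two sets of bounds in \cite{GK} is now immediate.

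\begin{theorem}[\cite{GK}, Theorem 1]
\label{thm_simple}
For all $x,z>0$ and $|\lambda|\geq1/2$,
\[
Q_{GIG}(x,z)\leq\frac{e^{-x\gamma^2/2}}{\pi x}\,e^{-z^2x/(2\delta^2)}.
\]
The inequality is reversed for $|\lambda|\leq1/2$, and is an equality for $|\lambda|=1/2$.
\end{theorem}

\begin{proof}
Take $\nu=|\lambda|$. By Theorem \ref{thm_rep}, the left side is the right side divided by $F(z)$. Since $1+W/z^2\geq1$, we have $F\geq1$ for $a\geq0$ and $F\leq1$ for $a\leq0$.
\end{proof}

We come to the main theorem.

\begin{theorem}[\cite{GK}, Theorem 2]
\label{thm_main}
Let $\nu>0$ and $z_0>0$, and set
\[
H_0=z_0|H_\nu(z_0)|^2,\qquad z_1=\left(\frac{2^{1-2\nu}\pi}{\Gamma^2(\nu)}\right)^{1/(1-2\nu)},
\]
with $z_1>0$ arbitrary when $\nu=1/2$. Define
\[
A(z)=\begin{cases}\frac{2}{\pi}\left(\frac{z_1}{z}\right)^{2\nu-1},&z<z_1,\\ \frac{2}{\pi},&z\geq z_1,\end{cases}
\qquad
B(z)=\begin{cases}H_0\left(\frac{z_0}{z}\right)^{2\nu-1},&z<z_0,\\ H_0,&z\geq z_0.\end{cases}
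\]
Then, for every $z>0$,
\begin{align}
A(z)\geq z|H_\nu(z)|^2\geq B(z),&\qquad 0<\nu\leq1/2, \label{small}\\
A(z)\leq z|H_\nu(z)|^2\leq B(z),&\qquad \nu\geq1/2. \label{large}
\end{align}
Equality holds throughout when $\nu=1/2$. The bound $A$ is tight at both ends, in the sense that $z|H_\nu(z)|^2/A(z)\to1$ as $z\to0$ and as $z\to\infty$.
\end{theorem}

\begin{proof}
The gamma moments and the duplication formula $\sqrt{\pi}\,\Gamma(2\nu)=2^{2\nu-1}\Gamma(\nu)\Gamma(\nu+1/2)$ (\cite{DLMF}, 5.5.5) give
\begin{equation}
E[W^a]=\frac{\Gamma(\nu)}{\Gamma(1/2)}\,\frac{\Gamma(2\nu)}{\Gamma(\nu+1/2)}=\frac{2^{2\nu-1}\Gamma^2(\nu)}{\pi}=z_1^{2a}. \label{moment}
\end{equation}
Now raise the inequalities
\begin{equation}
\max\left\{1,\frac{W}{z^2}\right\}\;\leq\;1+\frac{W}{z^2}\;\leq\;\max\left\{1,\frac{z_0^2}{z^2}\right\}\left(1+\frac{W}{z_0^2}\right) \label{elementary}
\end{equation}
to the power $a$ and take expectations. For $a\geq0$ the result is
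\[
F(z)\geq1,\qquad F(z)\geq(z_1/z)^{2a},\qquad F(z)\leq\left(\max\{1,z_0/z\}\right)^{2a}F(z_0),
\]
and for $a\leq0$ all three inequalities are reversed. By Theorem \ref{thm_rep}, multiplication by $2/\pi$ yields (\ref{large}) and (\ref{small}), with equality when $a=0$.

Tightness at infinity is the limit $F(z)\to1$. At zero, $z^{2a}F(z)=E[(z^2+W)^a]\to E[W^a]=z_1^{2a}$ by dominated convergence, since for $z\leq1$ the integrand lies between the integrable variables $W^a$ and $(1+W)^a$.
\end{proof}

\begin{remark}
The two monotonicity theorems quoted in \cite{GK} were not needed, but both can be read from
\[
z|H_\nu(z)|^2=\frac{2}{\pi}E\left[(1+W/z^2)^a\right],\qquad z^{2\nu}|H_\nu(z)|^2=\frac{2}{\pi}E\left[(z^2+W)^a\right].
\]
For $\nu>1/2$ the first function is strictly decreasing and the second strictly increasing. For $0\leq\nu<1/2$ the directions are exchanged.
\end{remark}

\begin{remark}
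Equation (\ref{moment}) gives the corner point a simple meaning: $z_1^2$ is the power mean of $W$ of order $\nu-1/2$.
\end{remark}

The estimates of the Jaeger integral in \cite{GK} follow by integration. Let $\gamma(s,u)=\int_0^ut^{s-1}e^{-t}dt$ and $\Gamma(s,u)=\int_u^\infty t^{s-1}e^{-t}dt$ denote the incomplete gamma functions.

\begin{corollary}[\cite{GK}, Corollary 3]
Let $\nu=|\lambda|>0$ and $b=x/(2\delta^2)$. For $c,H>0$ put
\[
Q^{c,H}(x)=\frac{e^{-x\gamma^2/2}}{\pi^2xH}\left[c^{1-2\nu}b^{-\nu}\gamma(\nu,bc^2)+b^{-1/2}\Gamma(1/2,bc^2)\right].
\]
Then, for every $z_0>0$ and $\nu\leq1/2$,
\[
Q^{z_1,2/\pi}(x)\leq Q_{GIG}(x)\leq Q^{z_0,H_0}(x),
\]
and both inequalities are reversed for $\nu\geq1/2$. In particular, $z_0$ may be optimised separately for each $x$.
\end{corollary}

\begin{proof}
Both $A$ and $B$ have the form $H(\max\{1,c/z\})^{2\nu-1}$. Substitute this for $z|H_\nu(z)|^2$ in (\ref{Q}), split the integral at $z=c$ and put $t=bz^2$. The result is $Q^{c,H}(x)$, and Theorem \ref{thm_main} gives the inequalities.
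\end{proof}

\section{Discussion}

When its citations are expanded, the earlier proof of Theorem \ref{thm_main} has four parts: a proof of Nicholson's formula, a sign analysis for the derivative of $z|H_\nu(z)|^2$, a further theorem for $z^{2\nu}|H_\nu(z)|^2$, and the small-argument behaviour of $H_\nu$. The proof given here retains only an analogue of the first part, in the form used by Wilkins. That step is itself easier, because the integrand is a power rather than a modified Bessel function, and its normalisation at infinity is just $E[1]=1$. The other three parts are replaced by the inequalities (\ref{elementary}) and the moment (\ref{moment}).

The representation also explains the shape of the theorem. The two pieces of $A$ come from keeping one or the other term of $1+W/z^2$, and the bounds change direction at $\nu=1/2$ because the exponent changes sign there. Since the statements are unchanged, the thinning algorithms and acceptance rate bounds which \cite{GK} derives from them apply as before.

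\end{document}
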